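# A Short Proof of Consistency for Blind Separation of Variance-Dependent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawanabe and Müller (2005) showed that the quasi maximum likelihood method of independent component analysis remains consistent when the sources have dependent variances. We give a short, self-contained proof of their theorem. A single cancellation, which involves only one time point, determines both the mean of the estimating function and its mean derivative. A contraction built from this derivative then produces the consistent root. The proof needs no reduction to the independent model, no moments across time and no general asymptotic theorem for estimating functions. We also make the regularity assumption explicit and verify it for ergodic and for deterministic activity levels.

**Keywords:** blind source separation, variance dependencies, quasi maximum likelihood, estimating functions, mean independence

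## 1. Introduction

Blind source separation is used to disentangle speech, images and biomedical recordings. In its basic form, one observes

$$x(t)=As(t),\qquad t=1,\dots,T,$$

where the invertible $n\times n$ matrix $A$ and the real source vectors $s(t)$ are unknown. The task is to estimate $A^{-1}$ up to the scales and the order of its rows.

Independent component analysis (ICA) treats the case of independent sources. For that case, Pham and Garat (1997) and Amari and Cardoso (1997) explained why a likelihood built from incorrect source densities can still give a consistent estimator. Forré (2026) gives a recent account of ICA theory. Hyvärinen and Hurri (2004) considered sources that depend on each other through their variances. Kawanabe and Müller (2005, Theorem 3) proved that the quasi maximum likelihood (QML) method remains valid for such sources. Their footnote 6 notes that unbiasedness needs only a zero conditional mean of each source given the others. Assumptions on conditional means were later studied by Caiafa (2012) for contrast functions, and by Mesters and Zwiernik (2024) and Ribot et al. (2025) for identifiability.

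Here we simplify the proof of Theorem 3 of Kawanabe and Müller. We abbreviate their paper as KM and cite its equations as (KM14) and so on. As in KM, consistency is local: the estimating equation has a root that converges to the true demixing matrix, although it may have other roots too.

The tools we use are known. Relative perturbations of the demixing matrix come from Cardoso and Laheld (1996). The pairwise structure of the derivative appears in Pham and Garat (1997) and Amari et al. (1997). Its matrix form is used as a Hessian approximation by Zibulevsky (2003) and Ablin et al. (2018). Mesters and Zwiernik (2024) remove third-order cross moments by finding an index that occurs only once, and we argue in the same way. Constructing a root by contraction is classical; the closest treatment is Jacod and Sørensen (2018). Our contribution is to combine these ideas into a direct proof that dispenses with both general results on which KM rely.

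Sections 2 and 3 set out the model and the hypotheses. Section 4 contains the entire proof. Section 5 examines the regularity condition, and Appendix A records two by-products. The proof depends on neither of these last two parts.

## 2. Variance-Dependent Source Model

The sources have the form

$$s_i(t)=v_i(t)z_i(t), \tag{1}$$

with activity levels $v_i(t)\ge0$ and normalized signals $z_i(t)$ such that

(i) the processes $v$ and $z$ are independent,

(ii) the vectors $z(t)$ are i.i.d. and have independent components,

(iii) $\mathrm E[z_i(t)]=0$ and $\mathrm E[z_i^2(t)]=1$.

The activity levels may depend on each other arbitrarily, across components and across time.

We need only one consequence of this model. If $g$ is a measurable function of the sources $s_k(t)$ with $k\ne j$, then

$$\mathrm E[g\,s_j(t)]=0\quad\text{whenever the product is integrable.} \tag{2}$$

Indeed, $g\,s_j(t)$ is the product of the independent variables $g\,v_j(t)$ and $z_j(t)$. The second has mean zero, so Fubini's theorem gives (2).

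## 3. Estimating Functions and the Quasi Maximum Likelihood Method

We write $\langle f\rangle=T^{-1}\sum_{t=1}^Tf(t)$ for a time average. Matrices carry the Frobenius norm, and linear maps on matrices carry the induced operator norm.

### 3.1 The Estimating Equation

Fix differentiable functions $\varphi_1,\dots,\varphi_n$ with derivatives $\dot\varphi_i$, and put $\varphi(y)=(\varphi_1(y_1),\dots,\varphi_n(y_n))^\top$. A QML estimator is a root of

$$\bar F(B)=\sum_{t=1}^T\left[I-\varphi\{Bx(t)\}\{Bx(t)\}^\top\right].$$

This function is called an estimating function if, at the true demixing matrix $B^*$,

$$\mathrm E[\bar F(B^*)]=0, \tag{3}$$

$$Q=\mathrm E\left[\frac{\partial\,\mathrm{vec}\,\bar F}{\partial\,\mathrm{vec}\,B}(B^*)\right]\ \text{is nonsingular}, \tag{4}$$

$$\mathrm E\|\bar F(B^*)\|^2<\infty. \tag{5}$$

These are conditions (KM14)–(KM16).

Rescaling the sources preserves the model. As in (KM25), we fix the scales so that $s(t)=B^*x(t)$ satisfies

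$$\mathrm E\langle\varphi_i(s_i)s_i\rangle=1\qquad\text{for all }i. \tag{6}$$

For nonstationary sources these scales may depend on $T$. Define

$$K_{ij}=\mathrm E\langle\dot\varphi_i(s_i)s_j^2\rangle,$$

where the summands are understood to be integrable, as is implicit in KM. The hypotheses of the theorem are

$$\mathrm E[\varphi_i^2\{s_i(t)\}s_j^2(t)]<\infty\qquad\text{for all }i,j,t, \tag{7}$$

$$K_{ii}\ne-1\ \text{ for all }i,\qquad K_{ij}K_{ji}\ne1\ \text{ for all }i\ne j. \tag{8}$$

Condition (7) is (KM26). In the notation of KM, integrating over $z$ gives $TK_{ii}=\sum_t\mathrm E[m_i\{v_i(t)\}]$ and, for $i\ne j$, $TK_{ij}=\sum_t\mathrm E[k_i\{v_i(t)\}v_j^2(t)]$. Hence (8) is exactly (KM27) and (KM28).

### 3.2 The Regularity Condition

Write $B=(I+H)B^*$ and set

$$G(H)=-\tfrac1T\bar F(B)=\left\langle\varphi(s+Hs)(s+Hs)^\top\right\rangle-I,\qquad L=\mathrm E[G'(0)].$$

Both depend on $T$. We will show that the linear map $L$ is invertible.

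For consistency, KM assume further regularity conditions without listing them, and they give Condition 2.6 of Sørensen (1999) as an example. We use the following local law of large numbers.

**(R)** The $\varphi_i$ are continuously differentiable, and there are positive numbers $r_T\to0$ such that

$$q_T:=\|L^{-1}\|\left(\frac{\|G(0)-\mathrm E[G(0)]\|}{r_T}+\sup_{\|H\|\le r_T}\|G'(H)-L\|\right)\longrightarrow0$$

in probability.

Section 5 shows that our result covers the usual regularity conditions, and that some such condition is necessary.

## 4. Consistency of the Quasi Maximum Likelihood Estimator

### 4.1 The Three Conditions on the Estimating Function

By (7), each entry of $\bar F(B^*)$ is a finite sum of square integrable variables. This proves (5).

Next, we have

$$\mathrm E\langle\varphi_i(s_i)s_l\rangle=\delta_{il},\qquad \mathrm E\langle\dot\varphi_i(s_i)s_js_l\rangle=K_{ij}\delta_{jl}. \tag{9}$$

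All terms are integrable, by (7) and $|s_js_l|\le s_j^2+s_l^2$. The cases $l=i$ on the left and $l=j$ on the right are (6) and the definition of $K$. In every other case, one of the linear factors carries an index that occurs nowhere else in the product, so (2) applies. The first identity in (9) proves (3).

The product rule and (9) now give

$$(LH)_{ij}=\sum_l H_{il}\,\mathrm E\langle\dot\varphi_i(s_i)s_js_l\rangle+\sum_l H_{jl}\,\mathrm E\langle\varphi_i(s_i)s_l\rangle=K_{ij}H_{ij}+H_{ji}. \tag{10}$$

If $LH=0$, then $H_{ji}=-K_{ij}H_{ij}$ for all $i,j$. Hence $(1+K_{ii})H_{ii}=0$ and $H_{ij}=K_{ji}K_{ij}H_{ij}$, and (8) forces $H=0$. Thus $L$ is invertible. Since $Q\,\mathrm{vec}(HB^*)=-T\,\mathrm{vec}(LH)$, this proves (4).

### 4.2 Construction of the Root

Assume (R). The roots of $G$ are the fixed points of

$$\Psi(H)=H-L^{-1}G(H),\qquad\text{for which}\qquad\Psi'(H)=L^{-1}\{L-G'(H)\}.$$

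We have shown that $\mathrm E[G(0)]=0$. On the ball $\|H\|\le r_T$, the definition of $q_T$ and the mean value inequality therefore give

$$\|\Psi'(H)\|\le q_T,\qquad \|\Psi(H)\|\le\|\Psi(0)\|+r_T\sup_{\|U\|\le r_T}\|\Psi'(U)\|\le q_Tr_T. \tag{11}$$

The event $q_T\le1/2$ has probability tending to one. On this event $\Psi$ is a contraction of the closed ball into itself, so it has exactly one fixed point $\widehat H$ there. This point is measurable, being the limit of the iterates $\Psi^k(0)$. Put $\widehat B=(I+\widehat H)B^*$ on the event, and $\widehat B=I$ elsewhere.

This completes the proof of the following statement.

**Theorem 1 (Kawanabe and Müller, 2005, Theorem 3)** *In the model (1), with scales fixed by (6), assume (7) and (8). Then the following hold, whatever the distributions of $v$ and $z$.*

*(a) The function $\bar F$ satisfies (3)–(5), so it is an estimating function.*

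*(b) Under (R), there is a measurable $\widehat B$ which, with probability tending to one, is the unique root of $\bar F$ in the set $\|B(B^*)^{-1}-I\|\le r_T$. In particular, $\widehat B(B^*)^{-1}\to I$ in probability.*

*Part (b) also holds if (R) is satisfied with any other nonrandom invertible linear maps in place of $L$.*

The last sentence is justified because Section 4.2 used no other property of $L$.

### 4.3 Comparison with the Earlier Argument

Table 1 shows where the two proofs differ.

| Claim | Kawanabe and Müller (2005) | Present proof |
|---|---|---|
| Mean zero | Reduction to ICA by conditioning on the activity sequence (Proposition 2); also checked directly | Cancellation (2) |
| Finite variance | Double sum over time, conditional independence across time, and repeated Schwarz inequalities | $L^2$ is a vector space |
| Nonsingularity | Change of basis in an $n^2\times n^2$ matrix, whose nonzero blocks are listed without derivation | The same cancellation, giving the single formula (10) |
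| Consistency | Asymptotic normality theorem quoted from Sørensen (1999) | The two bounds (11) |

Table 1: The steps of the two proofs.

The shorter argument also proves more. The model enters only through (2), so all of Theorem 1 holds for any sources with $\mathrm E[s_j(t)\mid s_k(t),\,k\ne j]=0$ for all $j$ and $t$. Neither the product form (1) nor conditional independence across time is required.

## 5. Properties of the Regularity Condition

### 5.1 Relation to the Usual Conditions

Let $B^*$ be independent of $T$. Conditions of the type used by Sørensen (1999) include smoothness and the following two requirements, which we paraphrase in our notation.

(S1) The sequence $\sqrt T\,G(0)$ is bounded in probability.

(S2) There is a nonrandom invertible map $W$ such that, for every $\alpha>0$,

$$\sup_{\|H\|\le\alpha/\sqrt T}\|G'(H)-W\|\to0\quad\text{in probability}.$$

By a diagonal argument, (S2) persists along some sequence $\alpha_T\to\infty$ with $\alpha_T=o(\sqrt T)$. Put $r_T=\alpha_T/\sqrt T$. Then (S1) gives $G(0)/r_T\to0$ in probability. Hence (R) holds with $W$ in place of $L$, and Theorem 1 applies. No assumption on second derivatives is needed.

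Another common form of regularity uses a fixed neighborhood of zero (compare Jacod and Sørensen, 2018). It requires that, in probability, $G(0)\to0$ and $G'$ converges uniformly on the neighborhood to a nonrandom continuous function $W(\cdot)$ with $W(0)$ invertible. Then (R) holds with $W(0)$ in place of $L$, provided that $r_T\to0$ slowly enough.

### 5.2 Conditions on the Activity Levels

Condition (R) can also be checked directly from the model.

**Proposition 2** *Assume (6)–(8). Let each $\dot\varphi_i$ be continuous, with $|\dot\varphi_i(u)|\le C(1+|u|^p)$ for some $p\ge0$. Then (R) holds in each of the following cases.*

*(a) The process $v$ is stationary and ergodic, the scales are chosen independently of $T$, and $\mathrm E\|s(1)\|^{p+2}<\infty$.*

*(b) The process $v$ is deterministic, and $\|L^{-1}\|$ and $\max_{t\le T}\mathrm E\|s(t)\|^{2p+4}$ are bounded in $T$.*

**Proof** Let $f(H,s)=\varphi(s+Hs)(s+Hs)^\top$, and let $f'$ be its derivative in $H$. For $\|H\|\le1$, both are bounded in norm by a constant multiple of $1+\|s\|^{p+2}$. In both cases this bound, evaluated at $s(t)$, is uniformly integrable. The function

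$$\omega_r(s)=\sup_{\|H\|\le r}\|f'(H,s)-f'(0,s)\|$$

tends to zero as $r\to0$, uniformly on bounded sets of $s$. Hence $\sup_T\mathrm E\langle\omega_r(s)\rangle\to0$ as $r\to0$.

Next, both $\delta_T=\mathrm E\|G(0)\|$ and $\eta_T=\mathrm E\|G'(0)-L\|$ tend to zero. In case (a) this is the $L^1$ ergodic theorem, because an ergodic process and an independent i.i.d. process are jointly ergodic. In case (b) we are averaging independent variables with bounded variances, so both quantities are $O(T^{-1/2})$.

Taking $r_T=\sqrt{\delta_T}+1/T$, we obtain

$$\mathrm E[q_T]\le\|L^{-1}\|\left(\sqrt{\delta_T}+\eta_T+\mathrm E\langle\omega_{r_T}(s)\rangle\right).$$

The factor $\|L^{-1}\|$ is constant in case (a) and bounded in case (b). Thus $\mathrm E[q_T]\to0$. □

**Example 1.** Suppose that all the nonlinearities are $\tanh(cu)$ with $c>0$, or that all are $u^3$. Take $p=0$ or $p=2$, respectively. Condition (7) with $i=j$ already supplies the moment required in Proposition 2(a). For these two standard choices and stationary ergodic activity levels, (6)–(8) alone imply consistency. No mixing rate is needed.

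**Example 2.** Regularity cannot be omitted altogether. Let $n=2$ and $\varphi_i(u)=u^3$, and let $z$ be standard Gaussian. Let $v_1,v_2$ be constant in time, independent, and uniform on the same two distinct positive values, scaled so that $3\mathrm E[v_1^4]=1$. Then

$$K_{11}=K_{22}=3,\qquad 0<K_{12}=K_{21}=3(\mathrm E[v_1^2])^2<1,$$

and (6)–(8) hold. However, for any sequence $H_T\to0$ in probability, $G_{11}(H_T)$ converges in probability to $3v_1^4-1$, which is never zero. There is therefore no sequence of roots converging to $B^*$.

## 6. Conclusions

The validity of the QML method for variance-dependent sources rests on the cancellation (2). It makes the estimating function unbiased and reduces its mean derivative to the map $H_{ij}\mapsto K_{ij}H_{ij}+H_{ji}$. The nondegeneracy hypotheses of Kawanabe and Müller say that this map is invertible, and its inverse gives a contraction whose fixed point is the estimator. Like the original theorem, the result is local. It makes no claim about the global convergence of a learning algorithm.

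## Appendix A. Comments on Related Results

### A.1 Asymptotic Distribution

On the event $q_T\le1/2$, (11) gives $\|\widehat H-\Psi(0)\|\le q_T\|\widehat H\|$, and hence $\|\widehat H\|\le2\|\Psi(0)\|$. Since $\Psi(0)=-L^{-1}G(0)$,

$$\|\widehat H+L^{-1}G(0)\|\le2q_T\|L^{-1}G(0)\|.$$

Suppose that the maps used in (R) converge to an invertible map $W$, and that $\sqrt T\,\mathrm{vec}\,G(0)$ converges in distribution to $N(0,\Sigma)$. Identifying $W$ with its matrix, Slutsky's lemma gives

$$\sqrt T\,\mathrm{vec}\,\widehat H\ \Rightarrow\ N\!\left(0,\;W^{-1}\Sigma(W^{-1})^\top\right).$$

This is the sandwich formula (KM18) in relative coordinates.

### A.2 Other Estimating Functions

Proposition 2 of KM concerns a general sum $\sum_tF(x(t),B)$. Its terms are square integrable at $B^*$, and the scales are chosen so that its diagonal has mean zero. The off-diagonal entries of $F$ are assumed to have mean zero for independent centered sources of any scale.

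The conclusion is that the sum satisfies (3) and (5). For (3), condition the $t$-th term on $v(t)$, which makes the sources independent and centered; this step is due to KM. For (5), it again suffices that a finite sum of square integrable variables is square integrable.
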